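# The Online Cost of Model Selection in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in batch policy optimization when the learner may run a few online episodes before committing to a policy. Lee, Tucker, Nachum and Dai showed that, without such episodes, no algorithm can balance approximation error, statistical complexity and coverage. We determine how many episodes remove this obstruction. For nested linear classes, $\Theta(1/\Delta^2)$ episodes are necessary and sufficient to balance all three errors up to an additive $\Delta$. This is the cost of evaluating a single policy, whatever the number of classes, their dimensions or the number of actions.

For classes that are only partially ordered, the cost is $\Theta(w/\Delta^2)$, where $w$ is the width of the order. If all episodes are planned in advance, the width is replaced, up to a logarithm, by the size of the largest union of $1/\Delta$ antichains. For long nested sequences and $B$ rounds of experiments, the cost is $\widetilde\Theta(\Delta^{-2/(1-3^{-B})})$. Finally, we extend the method to reinforcement learning with general function classes and single-policy coverage.

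## 1 Introduction

Validation is cheap in supervised learning. One held-out sample scores every candidate, so the cost of choosing among $M$ models grows only logarithmically in $M$.

Batch policy optimization is different. Lee et al. [LTND21] identified three errors that a choice of model class should balance: approximation error, statistical complexity, and the coverage of the comparator policy. They proved that no batch algorithm balances all three, even for two nested linear classes.

In practice, batch methods are often tuned by running the learned policies in the environment [KK22]. Here an episode typically scores only the policy that generated it. Treating the $M$ learned policies as unrelated arms costs order $M/\Delta^2$ episodes for accuracy $\Delta$. The usual shortcuts do not apply. The value of the learned policy need not be unimodal in the class index, and the sequence cannot be thinned by doubling dimensions, because one added feature can destroy coverage.

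We ask how much online interaction is really needed. The answer rests on a by-product of pessimism. Together with its policy, a pessimistic learner produces a *certificate*: a number that lower bounds the policy's value if the model class is adequate. If a class is adequate, so is every larger class. Among classes with nearly equal certificates it therefore suffices to test the maximal ones, and the search can run over certificate values instead of over models.

### 1.1 Contributions

**The Online Cost.** Order the classes by inclusion. Let $w_N$ be the largest size of a union of $N$ antichains, and let $w=w_1$ be the width. We establish the following minimax costs of balancing the three errors up to an additive $\Delta$ (Theorems 1 and 3).

| Classes | Interaction | Cost |
|---|---|---|
| any partial order | unrestricted | $\Theta(w/\Delta^2)$ episodes |
| any partial order | one round | $\widetilde\Theta(w_{\lceil1/\Delta\rceil}/\Delta^2)$ episodes |
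| nested, $M\ge1/\Delta$ | $B$ rounds | $\widetilde\Theta(\Delta^{-2/(1-3^{-B})})$ episodes |
| nested, $M\ge1/\Delta$ | unrestricted | $\Theta(\log(1/\Delta))$ distinct policies |

The lower bounds hold for every order with a greatest element and at least two classes. The approximation error of a class is measured by its monotone envelope. We show that without this convention even nested classes cost order $M/\Delta^2$.

**Tuning During Deployment.** For nested classes, the search can be run during deployment. Over $T$ episodes it loses $O(\sqrt T)$ total reward relative to the oracle's guarantee.

**Reinforcement Learning.** For finite-horizon problems with general nested classes, $O(\log(n)/\Delta^2)$ episodes give an oracle inequality under single-policy coverage (Theorem 4). No approximation error, completeness error or coverage coefficient needs to be known.

### 1.2 Related Work

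**Batch Selection.** The closest work is [LTND21], whose two-armed example our lower bounds generalize. ModBE [LTNDB22] selects among nested classes in reinforcement learning under all-policy concentrability. Tournament methods select value functions under strong coverage [XJ21], or under coercivity or occupancy-ratio conditions [vdLSK26]. Liu et al. [LNPW26] reduce policy evaluation to policy selection. Hanneke et al. [HKM23] find an adaptivity gap in transfer learning, where each target sample scores all hypotheses. Our base learners are the pessimistic algorithms of [JYW21, LTND21, XCJMA21].

**Selection with Online Data.** Limited evaluation budgets are studied empirically in [KCP+21, KK22]. General-purpose online model selection bounds grow polynomially in $M$ [ALNS17, PPA+20]. Importance weighting replaces $M$ by roughly $|\mathcal A|\log M$ in contextual bandits, but its cost is exponential in the horizon. We know of no earlier guarantee for this problem whose online budget is independent of the number of classes, the dimensions and the action space.

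**Techniques.** Monotone unknown biases are the premise of Lepski's method and of SLOPE [SSK20]. Our search over thresholds is inspired by posted pricing [KL03] and noisy binary search [KK07]. Schedules with doubly logarithmically many rounds are familiar from batched bandits [PRCS16, GHRZ19].

## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$, $u_+=\max(u,0)$ and $\|x\|_S=\sqrt{x^\top Sx}$. The symbol $\lesssim$ hides absolute constants, and a tilde hides logarithmic factors. Throughout, $0<\delta\le1/e$.

In a finite partial order $P$, a *chain* is a totally ordered subset and an *antichain* is a set of pairwise incomparable elements. The numbers $w_N$ above are the Greene–Kleitman numbers of $P$ [GK76]. They satisfy $w_{rN}\le r\,w_N$ for positive integers $r$. By Dilworth's theorem [Dil50], $P$ is a union of $w$ chains.

### 2.1 Contextual Bandits

A state $X$ is drawn from a fixed distribution, and an action $a\in\mathcal A$ yields a reward in $[0,1]$ with mean $f(X,a)$. Policies are deterministic, although algorithms may randomize. We set
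$$v(\pi)=\mathbb E_Xf(X,\pi(X)),\qquad \mathrm{Reg}(\pi,\hat\pi)=v(\pi)-v(\hat\pi).$$
As in the SLOPE method of [LTND21], the learner can compute expectations over $X$.

### 2.2 Batch Learning with an Online Budget

The learner receives a dataset $D=\{(x_i,a_i,y_i)\}_{i\in[n]}$. Given all the states and actions, the rewards $y_i$ are independent with means $f(x_i,a_i)$.

The learner may then run at most $T$ fresh *episodes* before returning $\hat\pi$. A *round* is a list of episodes whose policies are all chosen before any of their outcomes is seen. We write $B$ for the permitted number of rounds, with $B=\infty$ meaning no restriction.

## 3 Model Selection with an Online Budget

Class $k\in[M]$ consists of the linear functions of a known feature map $\phi_k(x,a)\in\mathbb R^{d_k}$. Distinct classes have distinct sets of features. We write $j\succeq k$ if every coordinate of $\phi_k$ is a coordinate of $\phi_j$. This defines a partial order $P$, which is a chain exactly when the classes are nested.

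### 3.1 Certificates for a Single Model Class

The pessimistic learner of [LTND21] computes
$$V_k=\tfrac1n\Big(I+\sum_i\phi_k(x_i,a_i)\phi_k(x_i,a_i)^\top\Big),\qquad \hat\theta_k=\tfrac1nV_k^{-1}\sum_i\phi_k(x_i,a_i)y_i .$$
It returns a greedy policy $\hat\pi_k$ for $\hat f_k=\langle\phi_k,\hat\theta_k\rangle-\beta_k\|\phi_k\|_{V_k^{-1}}$, where
$$\beta_k=\sqrt{\frac{d_k}n}+\sqrt{\frac{5d_k+10\sqrt{d_k\log(M/\delta)}+10\log(M/\delta)}n}.$$
We define its certificate to be $L_k=\mathbb E_X\max_a\hat f_k(X,a)$.

Fix any minimizer $\theta_k$ of $\sum_i(\langle\phi_k(x_i,a_i),\theta\rangle-f(x_i,a_i))^2$. As in [LTND21], we assume $\|\theta_k\|\le\sqrt{d_k}$. The approximation error and the coverage of a policy are
$$\epsilon_k(\pi)=\mathbb E_X\big|f(X,\pi(X))-\langle\phi_k(X,\pi(X)),\theta_k\rangle\big|,\qquad \mathrm{cov}_k(\pi)=\mathbb E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}}.$$

**Lemma 1.** *With probability at least $1-\delta$, for all $k$ and $\pi$,*
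$$v(\pi)-\epsilon_k(\pi)-2\beta_k\,\mathrm{cov}_k(\pi)\;\le\;L_k\;\le\;v(\hat\pi_k)+\epsilon_k(\hat\pi_k).$$

Eliminating $L_k$ recovers Theorem 1 of [LTND21]. We will use the two inequalities separately.

### 3.2 Model Selection Objectives

Let $\bar\epsilon_k=\max_{j\succeq k}\epsilon_j(\hat\pi_j)$ be the monotone envelope of the approximation errors, and define
$$\mathrm{Oracle}(\pi)=\min_{k\in[M]}\big\{\epsilon_k(\pi)+2\bar\epsilon_k+2\beta_k\,\mathrm{cov}_k(\pi)\big\}.$$
We seek an algorithm such that, with probability at least $1-\delta$ over $D$,
$$\mathbb E[\mathrm{Reg}(\pi,\hat\pi)\mid D]\le\mathrm{Oracle}(\pi)+\Delta\qquad\text{for every policy }\pi.\tag{1}$$
The *online cost* $T_B(P,\Delta)$ is the least budget with which (1) can be achieved in $B$ rounds, for all classes with order $P$, all $n$ and $\delta$, and all instances.

**Interpretation.** Inequality (1) balances all three errors and requires coverage only of the comparator. If $f=\langle\phi_k,\theta_k\rangle$, the larger classes can use the same parameter padded with zeros, so $\bar\epsilon_k=0$. The oracle term is then at most $2\beta_k\mathrm{cov}_k(\pi)$, which is the single-class guarantee with no loss in the constant.

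## 4 Negative Results for Model Selection

We first show how many episodes are unavoidable, however large the batch dataset is.

**Theorem 1.** *There is an absolute constant $c>0$ for which the following holds. Let $P$ have $M\ge2$ elements, including a greatest one, and let $0<\Delta\le1/200$. Impose any one of these restrictions:*

1. *$T\le c\,w/\Delta^2$.*
2. *There is one round, and $T\le c\,w_{\lceil1/\Delta\rceil}/\Delta^2$.*
3. *$P$ is a chain with $M\ge1/\Delta$, there are $B<\infty$ rounds, and $T\le c\,\Delta^{-2/(1-3^{-B})}$.*
4. *$P$ is a chain with $M\ge1/\Delta$, and at most $\log_2(1/\Delta)-4$ distinct policies are run.*

*Then there are linear classes with order $P$ such that, for every $n$ and every algorithm, some instance and comparator $\pi$ satisfy*
$$\mathbb E\,\mathrm{Reg}(\pi,\hat\pi)\ge\Delta,\qquad \mathrm{Oracle}(\pi)\lesssim\sqrt{\frac{M+\log(1/\delta)}n}.$$

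The hard instances are exactly realizable in one of the classes. Their oracle term vanishes as $n$ grows, so multiplying it by a constant or a polylogarithmic factor does not help.

The proof, in Appendix B, gives each class one action whose value it predicts by extrapolation. For part 3, the best action lies in a nested sequence of random intervals, and each round reveals only one more interval.

The next result explains the envelope in the definition of $\mathrm{Oracle}$. If each class is charged only for its own least-squares fit, nestedness is of no use.

**Proposition 1.** *For all $M\ge2$, $T\ge1$ and $\zeta>0$, there are $M$ nested linear classes and a dataset with the following property. For every algorithm using $T$ episodes, some instance and comparator satisfy*
$$\mathbb E\,\mathrm{Reg}(\pi,\hat\pi)\gtrsim\min\{1,\sqrt{M/T}\},\qquad \min_k\big\{2\max_{\pi'}\epsilon_k(\pi')+2\beta_k\mathrm{cov}_k(\pi)\big\}\le\zeta .$$

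## 5 Positive Results

### 5.1 Searching over Certificates

The search does not use linearity. Its input is a collection of policies $\pi_k$ and real numbers $L_k$, indexed by a partial order $P$ on $[M]$. Episodes of $\pi_k$ give independent returns in $[0,1]$ with mean $v_k=v(\pi_k)$. Define the unknown quantities
$$\psi_k=\max_{j\succeq k}(L_j-v_j)_+,\qquad v^\circ=\max_k\{L_k-2\psi_k\}.$$

> **Algorithm 1: Certificate Search**
>
> **Input:** pairs $(\pi_k,L_k)$, and resolutions $\frac13=s_0\ge s_1\ge\dots\ge s_B>0$.
>
> Set $b_0=0$ and let $\hat\pi$ be any of the policies. For $j=1,\dots,B$:
>
> 1. Set $N_j=\lceil6s_{j-1}/s_j\rceil$, $\ \lambda_j=1+B-j+\log(w_{N_j}s_j/s_B)$ and $m_j=\lceil\lambda_j/s_j^2\rceil$.
> 2. For $i\in[N_j]$, form the bin $\{k:\ (i-1)s_j<L_k-b_{j-1}\le is_j\}$. Let $S_j$ consist of the maximal elements of each bin.
> 3. For each $k\in S_j$, run $\pi_k$ for $m_j$ episodes and record the mean return $\hat v_k$.
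> 4. Set $b_j=\max\{b_{j-1},\ \max_{k\in S_j}(\hat v_k-s_j)\}$. If $b_j>b_{j-1}$, replace $\hat\pi$ by a maximizing policy.
>
> **Return** $\hat\pi$.

To control cumulative regret we use an *early-stopping* variant. In step 3, it abandons $\pi_k$ as soon as the returns $r_t$ of that test satisfy $\sum_t(r_t-b_{j-1})<-m_js_j$. Abandoned policies are left out of step 4.

**Theorem 2.** *Let $0<\Delta\le1/2$. A policy with $\mathbb E\,v(\hat\pi)\ge v^\circ-\Delta$ can be found with each of the following budgets:*

- *(a) $O(w/\Delta^2)$ episodes, spent on $O(w\log(1/\Delta))$ distinct policies.*
- *(b) One round of $O\big(w_{\lceil1/\Delta\rceil}\log(2M)/\Delta^2\big)$ episodes.*
- *(c) $B$ rounds and $O\big(B(B+\log(w/\Delta))\,w\,\Delta^{-2/(1-3^{-B})}\big)$ episodes.*

*Moreover, for every $T$, policies $\pi^{(1)},\dots,\pi^{(T)}$ can be run sequentially so that*
$$\mathbb E\sum_{t=1}^T\big(v^\circ-v(\pi^{(t)})\big)\lesssim\sqrt{wT\log(2w)}.\tag{2}$$

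The proof, in Appendix C, follows the index $k$ that attains $v^\circ$. If $\psi_k$ is large compared with the current resolution, the search has already reached $v^\circ$. Otherwise $L_k$ lies within a few resolution steps of $b_j$, so the next round can use a shorter window.

The theorem applies to any nested uncertainty sets $\mathcal U_1\subseteq\mathcal U_2\subseteq\cdots\subseteq\mathcal U_M$. Let $\pi_k$ maximize the worst-case value over $\mathcal U_k$, and let $L_k$ be that value. Then $\psi_k=0$ whenever $\mathcal U_k$ contains the true environment. A robustness radius or a bound on confounding can therefore be tuned at the same cost.

### 5.2 Balancing Approximation Error, Complexity and Coverage

**Theorem 3.** *For linear classes with order $P$, inequality (1) is achievable with each budget in Theorem 2. With probability at least $1-\delta$, the sequential version satisfies, for every $\pi$,*
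$$\mathbb E\Big[\sum_{t=1}^T\mathrm{Reg}(\pi,\pi^{(t)})\,\Big|\,D\Big]\le T\cdot\mathrm{Oracle}(\pi)+O\big(\sqrt{wT\log(2w)}\big).$$
*If $P$ has a greatest element, $M\ge2$ and $\Delta\le1/400$, then*
$$T_\infty(P,\Delta)=\Theta\Big(\frac w{\Delta^2}\Big),\qquad T_1(P,\Delta)=\widetilde\Theta\Big(\frac{w_{\lceil1/\Delta\rceil}}{\Delta^2}\Big).$$
*If in addition $P$ is a chain and $M\ge1/\Delta$, then $T_B(P,\Delta)=\widetilde\Theta\big(\Delta^{-2/(1-3^{-B})}\big)$ for every $B\ge1$.*

The proof is in Appendix D. For nested classes, the guarantee reads
$$\mathbb E[\mathrm{Reg}(\pi,\hat\pi)\mid D]\le\min_k\big\{\epsilon_k(\pi)+2\bar\epsilon_k+2\beta_k\mathrm{cov}_k(\pi)\big\}+O(1/\sqrt T).$$
If the best class has $\mathrm{cov}_k(\pi)\ge1$, then $n/d_k$ episodes already reduce the remainder to the order of the oracle term.

For long nested sequences, one, two and three rounds give optimal remainders of $T^{-1/3}$, $T^{-4/9}$ and $T^{-13/27}$, up to logarithms. Reaching $\widetilde O(T^{-1/2})$ takes order $\log\log T$ rounds.

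### 5.3 Reinforcement Learning with General Model Classes

Consider a Markov decision process with horizon $H$ and initial state $x_1$. Rewards, returns and action values lie in $[0,1]$, and $v(\pi)$ is the expected return. For each step $h$, the dataset contains $n$ i.i.d. transitions $(x,a,r,x')$ with $(x,a)\sim\mu_h$.

The learner has a finite policy class $\Pi$ and finite classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of functions from state-action pairs to $[0,1]$. Write
$$\mathcal T_h^\pi g(x,a)=\mathbb E[r+g(x',\pi_{h+1}(x'))\mid x,a],$$
where $g$ is replaced by $0$ when $h=H$. Let $\|\cdot\|_{\mu_h}$ be the $L_2(\mu_h)$ norm. In this section the approximation error, completeness error and statistical complexity are
$$\epsilon_k=\max_{\pi\in\Pi,\,h}\ \min_{f\in\mathcal F_k}\|f-Q_h^\pi\|_\infty,\qquad \xi_k(\pi)=\max_{h,\,g\in\mathcal F_k}\ \min_{f\in\mathcal F_k}\|f-\mathcal T_h^\pi g\|_{\mu_h},$$
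$$\beta_k=\sqrt{\frac{22\log(2|\mathcal F_k|^2|\Pi|HM/\delta)}n}.$$
The coverage coefficient $\mathcal C_k(\pi)$ is the least $C\in[1,\infty]$ such that
$$\big|\mathbb E_\pi(f-\mathcal T^\pi_hg)(x_h,a_h)\big|\le\sqrt C\,\|f-\mathcal T_h^\pi g\|_{\mu_h}\qquad\text{for all }h\text{ and }f,g\in\mathcal F_k.$$
It is at most the largest density ratio between the occupancy of $\pi$ and $\mu_h$.

**Theorem 4.** *There is an algorithm using $T$ episodes such that, with probability at least $1-\delta$, for every $\pi\in\Pi$,*
$$\mathbb E[\mathrm{Reg}(\pi,\hat\pi)\mid D]\lesssim\min_{k\in[M]}H\sqrt{\mathcal C_k(\pi)}\,\big(\epsilon_k+\xi_k(\pi)+\beta_k\big)+\sqrt{\frac{\log(2n)}T}.$$
*The algorithm is not given $\mu_h$, $\epsilon_k$, $\xi_k$ or $\mathcal C_k$.*

The proof is in Appendix E. It uses the version spaces of [XCJMA21], whose certificates need realizability to be valid and completeness only to be tight [JX25]. Realizability is monotone in $k$, so the completeness errors need not be.

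The class $\Pi$ may consist of the outputs of an arbitrary hyperparameter sweep, since only the evaluator's classes must be nested. The online term does not depend on the size of that sweep.

## 6 Discussion

For nested classes, the obstruction found in [LTND21] can be removed for the price of evaluating one policy, and for no less. Beyond nested classes, the price is governed by the antichains of the inclusion order.

Several questions remain open. Our one-round bounds differ by a logarithm. For orders other than chains, we have not determined the cost with an intermediate number of rounds. The search is computationally simple, but the base learners in Theorem 4 enumerate their classes. It would be useful to know which practical pessimistic algorithms produce certificates with a small monotone error.

## A Proof of Lemma 1

We use the concentration lemma in Appendix B of [LTND21]. It states that if $\|\theta_k\|\le\sqrt{d_k}$, then, conditionally on the logged states and actions, $\|\hat\theta_k-\theta_k\|_{V_k}\le\beta_k$ with probability at least $1-\delta/M$.

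On the intersection of these $M$ events, Cauchy–Schwarz gives, at every $(x,a)$,
$$\langle\phi_k,\theta_k\rangle-2\beta_k\|\phi_k\|_{V_k^{-1}}\le\hat f_k\le\langle\phi_k,\theta_k\rangle.$$
Apply the left inequality to $L_k\ge\mathbb E_X\hat f_k(X,\pi(X))$ and the right one to $L_k=\mathbb E_X\hat f_k(X,\hat\pi_k(X))$. ∎

## B Proofs of Theorem 1 and Proposition 1

We use Pinsker's inequality, the chain rule for relative entropy, and the Bernoulli bound
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{3}$$

### B.1 The Model Classes

Let $\top$ be the greatest element of $P$, and fix $z:P\to[\frac12,\frac34]$ with $z(\top)=\frac12$. There is one state, and the actions are the elements of $P$. The coordinates of $\phi_k$ are the function $z$ and the indicators $\mathbf 1_a$ of all actions $a\not\succeq k$.

An instance is a function $f:P\to[\frac14,\frac34]$ with $f(\top)=\frac12$. Action $\top$ pays $\frac12$ deterministically, and the other actions pay Bernoulli rewards. The dataset consists of $n$ plays of $\top$, so it is identical in all instances. We call $f$ *exact at $k$* if $f(a)=z(a)$ for all $a\succeq k$.

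**Lemma 2.** *These classes have order $P$. If $f$ is exact at $k$, then the action $k$ satisfies $\mathrm{Oracle}(k)\le3\beta_k\lesssim\sqrt{(M+\log(1/\delta))/n}$.*

*Proof.* The features of class $k$ are among those of class $j$ exactly when $\{a:a\succeq j\}\subseteq\{a:a\succeq k\}$. This is equivalent to $j\succeq k$.

Let $f$ be exact at $k$. For $j\succeq k$ we have
$$f=z+\sum_{a\not\succeq j}(f(a)-z(a))\mathbf 1_a .$$
All coefficients are at most $1$ in absolute value, so they form an admissible $\theta_j$ with zero error. For the remaining classes, take $\theta_j=(1,0,\dots,0)$. Hence $\epsilon_k(k)=\bar\epsilon_k=0$.

The matrix $V_k$ is diagonal with first entry at least $\frac14$, and $\phi_k(k)=(z(k),0,\dots,0)$. Thus $\mathrm{cov}_k(k)\le\frac32$. Finally, $d_k\le M$. ∎

It remains to find, in each case, an instance that is exact at some $k$ and has expected regret at least $\Delta$ against $k$.

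**Lemma 3.** *Let instances $f_+$ and $f_-$ differ only at an action $x$, where $f_+(x)=f_-(x)+8\Delta$. Suppose that $f_+$ is exact at $x$, and that under $f_+$ this action beats every other by at least $4\Delta$. Suppose that $f_-$ is exact at some $y$ with $f_-(y)=f_-(x)+4\Delta$. If an algorithm plays $x$ at most $1/(768\Delta^2)$ times in expectation under $f_-$, then its expected regret is at least $\Delta$ in one of the two instances.*

*Proof.* By (3), the relative entropy between the two transcripts is at most $6(8\Delta)^2/(768\Delta^2)=\frac12$. Their total variation distance is therefore at most $\frac12$, so
$$\mathbb P_+(\hat\pi\ne x)+\mathbb P_-(\hat\pi=x)\ge\tfrac12 .$$
Each of these errors costs at least $4\Delta$. ∎

### B.2 Unrestricted Interaction

Choose an antichain $U$ of size $w$ that avoids $\top$. This is possible because $M\ge2$. Let $z=\frac12+4\Delta\mathbf 1_U$ and $f_-=\frac12-4\Delta\mathbf 1_U$, so that $f_-$ is exact at $y=\top$.

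Under $f_-$, some $x\in U$ is played at most $T/w$ times in expectation. Raise its mean by $8\Delta$ to obtain $f_+$. No element strictly above $x$ belongs to $U$, so $f_+$ is exact at $x$. Lemma 3 proves part 1.

### B.3 One Round

Let $N=\lfloor1/(16\Delta)\rfloor$, so that $\lceil1/\Delta\rceil\le32N$. There is a union $U$ of $N$ antichains that avoids $\top$ and has size
$$|U|\ge\max\{1,w_N-1\}\ge w_{\lceil1/\Delta\rceil}/64 .$$
Let $\rho(k)$ be the largest size of a chain in $U\cap\{a:a\succeq k\}$, and put $z=\frac12+4\Delta\rho$. This is admissible because $\rho(\top)=0$ and $\rho\le N$.

With one round, the law of the planned episodes does not depend on the instance. Some $x\in U$ is therefore played at most $T/|U|$ times in expectation in every instance.

Every $a\succ x$ has $\rho(a)\le\rho(x)-1$. Equality holds for some $y\succ x$: take $y=\top$ if $\rho(x)=1$, and otherwise take the second element of a longest chain in $U$ starting at $x$. Define
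$$f_\pm(a)=\begin{cases}z(a)&a\succ x,\\ z(y)\pm4\Delta&a=x,\\ \frac14&\text{otherwise.}\end{cases}$$
Then $f_+$ is exact at $x$ and $f_-$ is exact at $y$. Lemma 3 proves part 2.

### B.4 Several Rounds

For a chain, we specify $z$ by an increasing list of values that starts at $\frac12$ and is assigned from $\top$ downward. We name each action by its value. Any leftover actions have $z=\frac34$ and mean $\frac14$ in every instance. Thus $f$ is exact at a listed value $t$ when $f(a)=a$ for all listed $a\le t$.

**Scales.** Put
$$\tau=(168\Delta)^{-2/(1-3^{-B})}\ge1,\qquad u=(48\tau)^{-1/2}.$$
For $c\le168^{-3}$ we have $T\le\tau$. Define
$$\ell_0=\tfrac14,\qquad K_j=\lceil(\ell_{j-1}/u)^{2/3}\rceil,\qquad \ell_j=\ell_{j-1}/K_j .$$
Then $\ell_j^2/K_j=\ell_{j-1}^2/K_j^3\le u^2$.

Let $q_j=\ell_j/u$, so $q_0=\sqrt{3\tau}\ge1$. If $q_{j-1}\ge1$ then $q_j\ge q_{j-1}^{1/3}/2$, and otherwise $q_j=q_{j-1}$. Since $2\cdot3^{1/3}<3$, induction gives $q_j\ge q_0^{3^{-j}}/3$. Hence
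$$\ell_B\ge\tfrac1{21}\,\tau^{-(1-3^{-B})/2}=8\Delta .$$
We use the values $\frac12+i\ell_B/2$ for $0\le i<1/(2\ell_B)$. There are at most $1/(16\Delta)\le M$ of them.

**Instances.** Draw independent $U_j$, uniform on $\{0,\dots,K_j-1\}$. Set
$$t_0=\tfrac12,\qquad t_j=t_{j-1}+U_j\ell_j,\qquad I_j=[t_j,t_j+\ell_j).$$
These intervals are nested. Let $f^{(0)}=\frac12$ on the listed actions, and let
$$f^{(j)}(a)=\begin{cases}\min(a,t_j)&a\in I_{j-1},\\ f^{(j-1)}(a)&\text{otherwise.}\end{cases}$$
By induction, $f^{(j)}(a)=a$ for $a\le t_j$, $\ f^{(j)}=t_j$ on $I_j$, and $f^{(j)}\le t_j$ everywhere.

Let $x=t_B+\ell_B/2$. Obtain $f_\pm$ from $f^{(B)}$ by setting $f_\pm(x)=t_B\pm\ell_B/2$. Then $f_+$ is exact at $x$, and any other output loses at least $\ell_B/2$. Likewise $f_-$ is exact at $t_B$, and the output $x$ loses $\ell_B/2$. For each $j$, the functions $f_\pm$ agree with $f^{(j)}$ outside $I_j$ and differ from it by at most $\ell_j$ on $I_j$.

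**Information.** Let $\mathbb P_\pm$ be the joint law of $(U_1,\dots,U_B)$ and the transcript under $f_\pm$. Let $\mathbb Q$ be their joint law when the rewards of round $j$ are instead drawn from $f^{(j)}$.

Under $\mathbb Q$, the plan for round $j$ together with $t_{j-1}$ is independent of $U_j$. If that round has $T_j$ episodes, the expected number falling in $I_j$ is therefore at most $\mathbb E_{\mathbb Q}T_j/K_j$. By (3),
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\pm)\le6\sum_{j=1}^B\frac{\ell_j^2}{K_j}\,\mathbb E_{\mathbb Q}T_j\le6u^2T\le\frac18 .$$
Both $\mathbb P_+$ and $\mathbb P_-$ are thus within total variation $\frac14$ of $\mathbb Q$, and
$$\mathbb P_+(\hat\pi\ne x)+\mathbb P_-(\hat\pi=x)\ge\tfrac12 .$$
Some sign and some value of $(U_1,\dots,U_B)$ give expected regret at least $\ell_B/8\ge\Delta$. This proves part 3.

### B.5 Distinct Policies

Use the $m=\lceil1/(8\Delta)\rceil$ values $\frac12+2\Delta i$, for $0\le i<m$. Draw one of them, $t$, uniformly. Let $f(a)=a$ for $a\le t$ and $f(a)=\frac14$ otherwise. This instance is exact at $t$, and every other output loses at least $2\Delta$.

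Fix the algorithm's random seed and, for each action, one sequence of rewards for each of its possible means. An algorithm that runs at most $K$ distinct actions is now a binary decision tree of depth at most $K$. It has at most $2^K$ possible outputs. When $K\le\log_2(1/\Delta)-4$, it outputs $t$ with probability at most $2^K/m\le\frac12$. This proves part 4 and completes the proof of Theorem 1. ∎

### B.6 Proof of Proposition 1

Let $h=\min\{\frac14,\sqrt{M/(48T)}\}$ and $\eta\in(0,1]$. There is one state, with actions $a_1,\dots,a_M$ and $c_0,\dots,c_M$. Class $k$ has the features $g_0,\dots,g_k$, where
$$g_0=\mathbf 1_{c_0}+\sum_j\mathbf 1_{a_j},\qquad g_j=\mathbf 1_{a_j}-\mathbf 1_{a_{j-1}}+\eta\mathbf 1_{c_j},$$
and $\mathbf 1_{a_0}=0$. The dataset plays $c_0,\dots,c_M$ equally often. Their rewards are deterministic: $\frac12$ at $c_0$ and $\eta h$ at the others. In instance $i$, action $a_j$ pays a Bernoulli reward with mean $\frac12+h\mathbf 1\{j=i\}$.

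The least-squares parameter is $\theta_k=(\frac12,h,\dots,h)$, and its prediction at $a_j$ is $\frac12+h\mathbf 1\{j=k\}$. In instance $i$, class $i$ therefore has error at most $\eta h$ at every action. The smallest eigenvalue of $V_i$ is at least $\eta^2/(M+1)$, so coverage stays bounded as $n\to\infty$. Taking $\eta$ small and then $n$ large gives the bound $\zeta$.

Compare each instance with the one in which every $a_j$ has mean $\frac12$. By (3), Pinsker's inequality and Jensen's inequality,
$$\frac1M\sum_i\mathbb P_i(\hat\pi=a_i)\le\frac1M+\sqrt{\frac{3h^2T}M}\le\frac34 .$$
Some instance $i$ thus has expected regret at least $h/4$ against $a_i$. ∎

## C Proof of Theorem 2

### C.1 Guarantee for an Arbitrary Schedule

We analyze Algorithm 1 with or without early stopping. Draw all $m_j$ returns of each test in advance, so that $\hat v_k$ is defined even if the test is abandoned. For $k\in S_j$, put
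$$e_{j,k}=\big(|\hat v_k-v_k|-s_j\big)_++\mathbf 1\{\text{test abandoned}\}\,\big(v_k-b_{j-1}-2s_j\big)_+ .$$
Let $E$ be the sum of these terms over all tests.

**Lemma 4.** $\mathbb E[E]\le s_B/3$.

*Proof.* Condition on the earlier rounds and drop the index $j$. Recall that $ms^2\ge\lambda\ge1$. Hoeffding's inequality gives
$$\mathbb E\big(|\hat v_k-v_k|-s\big)_+\le\int_0^\infty2e^{-2ms^2-4msu}\,du\le\tfrac12se^{-2\lambda}.$$

The second term of $e_{j,k}$ vanishes unless $g=v_k-b_{j-1}$ equals $(2+x)s$ for some $x>0$. In that case, Hoeffding's lemma shows that $\exp\big(-8g\sum_t(r_t-b_{j-1})\big)$ is a supermartingale. By the maximal inequality for nonnegative supermartingales, the test is abandoned with probability at most $e^{-8gms}\le e^{-8\lambda(2+x)}$. The second term thus has expectation at most
$$xs\,e^{-8\lambda(2+x)}\le\tfrac12se^{-2\lambda}.$$

The set $S_j$ is a union of $N_j$ antichains, so $|S_j|\le w_{N_j}$. Therefore
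$$\mathbb E[E]\le\sum_jw_{N_j}s_je^{-2\lambda_j}\le s_B\sum_je^{-2(1+B-j)}\le s_B/3.\qquad∎$$

**Lemma 5.** *For $j=0,\dots,B$ we have $v^\circ\le b_j+6s_j+2E$. The output satisfies $v(\hat\pi)\ge v^\circ-6s_B-3E$.*

*Proof.* Let $k_*$ attain $v^\circ$, and write $L=L_{k_*}$ and $\psi=\psi_{k_*}$. We prove by induction that
$$b_j\ge v^\circ-2E\qquad\text{or}\qquad L\le b_j+6s_j.\tag{4}$$

For $j=0$, suppose that the first alternative fails. Then $v^\circ>0$. Since $L-\psi\le v_{k_*}\le1$, we get $L=2(L-\psi)-v^\circ<2=6s_0$.

Now let $j\ge1$, and again suppose that the first alternative fails. It then also fails at $j-1$, because $b_{j-1}\le b_j$. Since $L\ge v^\circ$, the induction hypothesis gives
$$b_{j-1}<L\le b_{j-1}+6s_{j-1}.$$
So $k_*$ lies in one of the bins of round $j$, and some $k\in S_j$ in the same bin satisfies $k\succeq k_*$. For this index,
$$v_k\ge L_k-\psi\ge L-s_j-\psi .$$

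Whether its test is completed or abandoned, the definition of $e_{j,k}$ gives $b_j\ge v_k-2s_j-E$. Combining this with the failure of the first alternative,
$$2(\psi+E)<L-b_j\le\psi+E+3s_j .$$
Hence $\psi+E<3s_j$, and so $L-b_j<6s_j$. This proves (4).

The first claim follows from (4) and $v^\circ\le L$. For the second, either $b_B=0$, or $b_B=\hat v_k-s_j$ for the test that selected $\hat\pi$. In both cases $v(\hat\pi)\ge b_B-E$. ∎

By Lemmas 4 and 5, every schedule satisfies
$$\mathbb E\,v(\hat\pi)\ge v^\circ-7s_B\qquad\text{using at most}\qquad\sum_{j=1}^B\frac{2w_{N_j}\lambda_j}{s_j^2}\ \text{ episodes.}\tag{5}$$

### C.2 Choice of Schedule

**Part (a).** Consider the *halving schedule* $s_j=2^{-j}/3$. Here $N_j=12$, $|S_j|\le12w$ and $\lambda_j\le1+\log(12w)+2(B-j)$. Summing geometric series shows that the number of episodes is at most $C_0\,w\log(2w)/s_B^2$ for an absolute constant $C_0$.

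Partition $P$ into $w$ chains. Run this schedule on each chain, with the least $B$ such that $7s_B\le\Delta/2$. Each run uses $O(1/\Delta^2)$ episodes and $O(\log(1/\Delta))$ policies. Restricting to a chain cannot increase $\psi_{k_*}$, so the chain containing $k_*$ returns expected value at least $v^\circ-\Delta/2$.

It remains to choose among the $w$ outputs. On $w$ arms with rewards in $[0,1]$, the MOSS algorithm has expected regret $O(\sqrt{wT'})$ over $T'$ plays [AB09]. Run it for a sufficiently large multiple of $w/\Delta^2$ plays, and return the arm played at a uniformly random time. This loses at most another $\Delta/2$.

**Part (b).** Take $B=1$ and $s_1=\Delta/7$. Then $N_1\le14\lceil1/\Delta\rceil$ and $\lambda_1\le1+\log M$. The claim follows from (5).

**Part (c).** Let $\sigma=3\Delta/7$ and
$$s_j=\tfrac13\,\sigma^{(1-3^{-j})/(1-3^{-B})}.$$
Then $7s_B=\Delta$, and $s_{j-1}/s_j^3=9\sigma^{-2/(1-3^{-B})}$ for every $j$. Also $w_{N_j}\le7w\,s_{j-1}/s_j$ and $\lambda_j\lesssim B+\log(w/\Delta)$. Substituting in (5) gives the claim.

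### C.3 Cumulative Regret

Use the halving schedule on all of $P$, with early stopping. Take the largest $B\ge1$ such that $C_0w\log(2w)/s_B^2\le T$. If there is none, (2) is trivial because $v^\circ\le1$. Otherwise $s_B$ is of order $\sqrt{w\log(2w)/T}$. After the search, run $\hat\pi$ in all remaining episodes.

Consider a test in round $j$ that lasts $\tau\le m_j$ episodes. The stopping rule ensures $\sum_t(r_t-b_{j-1})\ge-m_js_j-1$. Lemma 5 gives $v^\circ-b_{j-1}\le12s_j+2E$. Hence
$$\sum_t(v^\circ-r_t)\le13m_js_j+1+2E\tau .$$
After the search, each episode has conditional expected shortfall at most $6s_B+3E$.

The expected sum of all $T$ returns equals $\mathbb E\sum_tv(\pi^{(t)})$. By Lemma 4, the left side of (2) is therefore at most
$$\sum_{j=1}^B12w(13m_js_j+1)+7Ts_B\lesssim\frac{w\log(2w)}{s_B}+Ts_B\lesssim\sqrt{wT\log(2w)}.\qquad∎$$

## D Proof of Theorem 3

Condition on a dataset in the event of Lemma 1, and apply Theorem 2 to the pairs $(\hat\pi_k,L_k)$. The right inequality of Lemma 1 gives $\psi_k\le\bar\epsilon_k$. The left inequality then gives
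$$v^\circ\ge v(\pi)-\mathrm{Oracle}(\pi)\qquad\text{for every }\pi.$$
This proves the upper bounds. In part (c), we never need more than $\lceil\log_3\log(1/\Delta)\rceil$ rounds, since at that point $\Delta^{-2/(1-3^{-B})}\lesssim\Delta^{-2}$. The factors of $B$ are therefore logarithmic.

For the lower bounds, apply Theorem 1 with $2\Delta$ in place of $\Delta$. Take $n$ so large that the oracle term is below $\Delta$. The dataset in that construction is deterministic, so (1) fails with probability one. Finally, $w_{\lceil1/(2\Delta)\rceil}\ge w_{\lceil1/\Delta\rceil}/2$. ∎

## E Proof of Theorem 4

### E.1 Concentration

Let $\ell_h(f;g,\pi)$ be the average of $\big(f(x,a)-r-g(x',\pi_{h+1}(x'))\big)^2$ over the data of step $h$.

Fix $k$, $h$, $\pi\in\Pi$ and $f,g\in\mathcal F_k$. Put $\bar f=\mathcal T_h^\pi g$ and $u=\|f-\bar f\|_{\mu_h}^2$. The difference between the squared losses of $f$ and $\bar f$ on one sample has mean $u$, variance at most $16u$ and absolute value at most $4$.

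By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, its empirical mean deviates from $u$ by at most
$$\sqrt{32u\iota/n}+\frac{16\iota}{3n}\le\frac u2+\frac{22\iota}n .$$
A union bound shows that, with probability at least $1-\delta$, for all such choices,
$$\tfrac12u-\beta_k^2\le\ell_h(f;g,\pi)-\ell_h(\bar f;g,\pi)\le\tfrac32u+\beta_k^2.\tag{6}$$
We work on this event.

### E.2 Certificates

Let $G=\{2^{-i}:0\le i\le\lceil\log_2\sqrt n\rceil\}$. For $e\in G$, let $\mathcal V_{k,e}(\pi)$ contain the sequences $(f_1,\dots,f_H)\in\mathcal F_k^H$, with $f_{H+1}=0$, such that
$$\ell_h(f_h;f_{h+1},\pi)\le\min_{f\in\mathcal F_k}\ell_h(f;f_{h+1},\pi)+6e^2+2\beta_k^2\qquad\text{for all }h.$$
Backward minimization shows that this set is nonempty. Define
$$L_{k,e}=\max_{\pi\in\Pi}\ \min_{(f_h)\in\mathcal V_{k,e}(\pi)}f_1(x_1,\pi_1(x_1))-e,$$
and let $\pi_{k,e}$ attain the maximum.

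**Validity.** Suppose $e\ge\epsilon_k$. For any $\pi\in\Pi$, choose $f_h\in\mathcal F_k$ within $e$ of $Q_h^\pi$ in the supremum norm. Then $\|f_h-\mathcal T_h^\pi f_{h+1}\|_\infty\le2e$. The two sides of (6) show that this sequence lies in $\mathcal V_{k,e}(\pi)$. Taking $\pi=\pi_{k,e}$ gives
$$L_{k,e}\le v(\pi_{k,e}).\tag{7}$$

**Tightness.** Let $(f_h)\in\mathcal V_{k,e}(\pi)$ and $u_h=\|f_h-\mathcal T_h^\pi f_{h+1}\|_{\mu_h}^2$. Compare $f_h$ with the best approximation of $\mathcal T_h^\pi f_{h+1}$ in $\mathcal F_k$. By (6),
$$\tfrac12u_h-\beta_k^2\le\tfrac32\xi_k(\pi)^2+3\beta_k^2+6e^2 .$$
Telescoping along a trajectory of $\pi$ gives
$$f_1(x_1,\pi_1(x_1))-v(\pi)=\sum_h\mathbb E_\pi(f_h-\mathcal T_h^\pi f_{h+1})(x_h,a_h).$$
The definition of $\mathcal C_k(\pi)$ now yields
$$L_{k,e}\ge v(\pi)-e-H\sqrt{\mathcal C_k(\pi)}\sqrt{3\xi_k(\pi)^2+8\beta_k^2+12e^2}.\tag{8}$$

### E.3 Selection

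Declare $(j,e')\succeq(k,e)$ when $j\ge k$ and $e'=e$. This order has width $|G|\lesssim\log(2n)$.

Fix $k$, and let $e$ be the smallest element of $G$ with $e\ge\epsilon_k$. Since $\min G\le n^{-1/2}\le\beta_k$, we have $e\le2\epsilon_k+\beta_k$. Nestedness gives $\epsilon_j\le e$ for all $j\ge k$, so (7) implies $\psi_{(k,e)}=0$. Hence $v^\circ\ge L_{k,e}$, and (8) gives
$$v(\pi)-v^\circ\lesssim H\sqrt{\mathcal C_k(\pi)}\,\big(\epsilon_k+\xi_k(\pi)+\beta_k\big)$$
for all $k$ and $\pi\in\Pi$.

Apply Theorem 2(a) with $\Delta$ a sufficiently large multiple of $\sqrt{\log(2n)/T}$. If this value exceeds $\frac12$, the claimed bound is trivial. ∎
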